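\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Th}{{\Theta_\xi}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{\sc Minimax Error Bounds for Solomonoff Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical error bounds for Solomonoff prediction assume that the data
come from one computable distribution. We assume only that they come from
an enumerable class, and we compare Solomonoff prediction with the best
scheme for that class, which may be probabilistic and incomputable.
For every enumerable class of binary strings with finite minimax error
$V$, the worst-case number of errors of deterministic Solomonoff
prediction is $2V\pm O(\sqrt{Vk}+k)$. Here $k$ is the complexity of the
class plus $\log(2+V)$. This holds for every universal machine and
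involves neither the length nor the complexity of the data. Solomonoff
prediction therefore has bounded errors on every enumerable class on which
any scheme does, including classes on which no computable scheme does.
The upper bound extends to expected errors on enumerable classes of
distributions. The factor 2 can be replaced by 1 if we add to $k$ the
information that the data carry about the halting problem and the
tie-breaking rule. When all bits are counted, the probabilistic variant
has bounded errors on the same classes of strings, but it is not optimal
within any constant factor: on strings with at most $d$ ones its worst
case is $(1+o(1))\,d\ln d$.
\end{abstract}

\section{Introduction}

A theory of induction should tell us how to guess the future from the past
and how good the guesses will be. Solomonoff's theory \cite{Sol64} uses a
single prior for all problems. Its predictions converge to the true
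probabilities whenever the data are drawn from a computable measure $\mu$
\cite{Sol78}. Hutter \cite{Hut01} went on to count wrong guesses. He
studied the scheme $\xi$, which samples its guess from Solomonoff's
distribution, and the scheme $\Th$, which guesses the more probable bit.
Up to square root corrections, $\Th$ makes no more $\mu$-expected errors
than any other scheme, and $\xi$ at most twice as many. The competing
scheme may be incomputable. Only the problem has to be computable.

A measure, however, is a complete description of a problem, and most
problems are described incompletely. We may know that the data satisfy
some constraint, or that the labels of arbitrary inputs follow a rule from
some concept class. Such a description defines a class of environments,
often an uncountable one, and the standard of comparison is its minimax
error. Does Solomonoff prediction come close to this standard without
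being told the class? The usual argument through code lengths cannot
decide this. For strings of length $n$ with at most $d$ ones it gives
about $d\log n$ errors, although $d$ is achievable. For classification it
also charges for coding the inputs. Nor is it enough to compete with
computable schemes, since a class may have no good computable scheme.

We answer the question for all enumerable classes over the binary
alphabet. Suppose that a list of error bounds for various environments can
be enumerated, and that some scheme meets all of them. We prove that $\Th$
then meets them within a factor 2 and square root corrections. For classes
of strings we prove a matching lower bound for \emph{each} class. So the
worst-case error of Solomonoff prediction is given by a machine-independent
combinatorial quantity, up to these corrections.

Hutter's bounds were extended to general losses and alphabets in
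\cite{Hut03}. For logarithmic loss, Ryabko \cite{Rya18} showed that on an
arbitrary class some Bayes mixture, chosen for that class, matches a given
predictor up to $O(\log n)$. The work closest to ours concerns selected
bits. Lattimore, Hutter and Gavane \cite{LHG11} proved that $\xi$
eventually learns an error-free computable rule for some of the bits,
whatever the other bits are. Bauwens and Kuznetsov \cite{BK26} bounded the
sum of the $\gamma$-th powers of the error probabilities on these bits,
for $\gamma>1$. Their bound is exponential in the program length of the
rule, and polynomial for time-bounded classifiers. Our bounds need no
computable rule and depend only on the class. The minimax errors
themselves were characterized by Littlestone \cite{Lit88} for
deterministic schemes and by Filmus, Hanneke, Mehalel and Moran
\cite{FHMM23} for probabilistic ones. Computable learners need not attain
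them \cite{HB23,DKS24}.

Section \ref{pre} fixes notation and defines enumerable classes and
guarantees. Section \ref{prob} treats the probabilistic scheme.
Section \ref{det}, which can be read independently of it, treats the
deterministic scheme and contains the main result. Three inequalities on
which the proofs rest are established in Appendices \ref{appA}, \ref{appB}
and \ref{appC}. The standard facts about Kolmogorov complexity that we use
can be found in \cite{LV}.

\section{Preliminaries}\label{pre}

Strings are binary, $l(x)$ is the length of $x$, $\epsilon$ is the empty
string, and $x_{<t}=x_1\dots x_{t-1}$. For a bit $a$ we write
$\bar a=1-a$. The logarithm $\log$ is to base 2.

A \emph{semimeasure} is a function $\nu\ge0$ on strings with
$\nu(\epsilon)\le1$ and $\nu(x)\ge\nu(x0)+\nu(x1)$. It is
\emph{enumerable} if it can be computably approximated from below. For a
function $p\ge0$ on strings put $\hat p(x):=\sum_y p(xy)$. This is a
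semimeasure if $\sum_xp(x)\le1$. By $K(\cdot)$ we denote the length of a
shortest self-delimiting program for an object. For enumerable objects
this means a program that enumerates them.

Solomonoff's prior $M$ is an enumerable semimeasure such that
\begin{equation}\label{uni}
 \nu(x)\le 2^{K(\nu)+O(1)}M(x)
\end{equation}
for all enumerable semimeasures $\nu$ and all $x$ \cite{ZL70,LV}. In
particular $M>0$. Our results hold for every enumerable semimeasure $M$
with this property. Unspecified constants depend only on the reference
machines and priors. We fix a computable sequence
$0=M_0\le M_1\le\dots$ of rational semimeasures, given as finite tables,
that converges pointwise to $M$.

A \emph{scheme} $\rho$ guesses the bit $a$ after the history $x$ with
probability $\rho(a|x)$, where $\rho(0|x)+\rho(1|x)=1$. It need not be
computable. It is \emph{deterministic} if all its values are 0 or 1.
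The two Solomonoff schemes are
\[
 \xi(a|x):=\frac{M(xa)}{M(x0)+M(x1)}
\]
and the deterministic scheme $\Th$, which guesses a bit $a$ that maximizes
$M(xa)$. Ties are broken in any fixed way.

Errors are counted after the histories in a decidable set $S$:
\[
 E_\rho(x):=\sum_{t\le l(x):\;x_{<t}\in S}\bigl(1-\rho(x_t|x_{<t})\bigr),
 \qquad E_\rho(\mu):=\sum_x\mu(x)E_\rho(x).
\]
Here $\mu$ is a probability distribution on finitely many strings. In
ordinary sequence prediction $S$ contains all strings. If moreover $\mu$
is the law of the first $n$ bits, then $E_\rho(\mu)$ is the quantity
$E_{n\rho}$ of \cite{Hut01}. In online classification, self-delimiting
codes of inputs alternate with labels, and $S$ consists of the histories
after which a label is due. Neither $\xi$ nor $\Th$ depends on $S$.

A \emph{class} $\C$ is a nonempty set of strings closed under taking
prefixes. A set of infinite sequences is represented by its prefixes. The
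\emph{minimax error} of $\C$ is
\[
 V(\C):=\inf_\rho\,\sup_{x\in\C}E_\rho(x).
\]
The same infimum over deterministic schemes is denoted $L(\C)$. Rounding
shows that $V\le L\le2V$. For concept classes, $L$ is the Littlestone
dimension \cite{Lit88} and $V$ is the randomized Littlestone dimension
\cite{FHMM23}. Schemes form a compact product space on which each
$E_\rho(x)$ is continuous. Hence both infima are attained, and each is the
supremum of its values on finite subclasses.

A \emph{guarantee} $G$ is a nonempty set of pairs $(\mu,b)$, where $\mu$
is a rational distribution given as a finite table and $b\ge0$ is
rational. A scheme $\rho$ \emph{meets} $G$ if $E_\rho(\mu)\le b$ for all
$(\mu,b)\in G$, and $G$ is \emph{feasible} if some scheme meets it. The
bound $b$ may thus vary with the environment and with the horizon. Bounds
for rational $\mu$ pass by continuity to their limits at a fixed horizon,
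computable or not.

Classes and guarantees are called \emph{enumerable} if they are
recursively enumerable sets. The complexities $K(\C)$ and $K(G)$ include
a decision procedure for $S$.

\section{Probabilistic Prediction on Enumerable Classes}\label{prob}

In this section $S$ contains all strings. Let $\C_d$ be the class of
strings with at most $d$ ones. Always guessing 0 costs at most $d$ errors
on it. On fair coin flips continued up to the $d$-th one, every scheme
makes $d$ expected errors. Hence $V(\C_d)=L(\C_d)=d$.

\medskip\noindent{\sc Theorem 1.}
{\sl Let all bits be counted.
\begin{itemize}
\item[(i)] If $\C$ is an enumerable class with $d:=L(\C)<\infty$, then
\[
 \sup_{x\in\C}E_\xi(x)=O\bigl((d+1)(K(\C)+\log(d+2))\bigr).
\]
\item[(ii)] As $d\to\infty$,
\[
 \sup_{x\in\C_d}E_\xi(x)=d\ln d\pm O(d\log\log d).
\]
\end{itemize}}

\noindent{\sc Corollary 1.}
{\sl Let all bits be counted.
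\begin{itemize}
\item[(iii)] $E_\xi$ is bounded on an enumerable class if and only if
$E_\rho$ is bounded on it for some scheme $\rho$.
\item[(iv)] There is no constant $A$ such that
$\sup_{x\in\C}E_\xi(x)\le A\,(V(\C)+K(\C))$ for all enumerable $\C$.
\end{itemize}}

For a computable measure, sampling the guess costs asymptotically at most
a factor 2 \cite{Hut01}. For a class it can cost a factor $\ln V$, on
every universal machine. The assumption that all bits are counted is
needed in (i) and (iii). On selected bits, $E_\xi$ can be unbounded even
if all of them are 0 \cite{BK26}.

\medskip\noindent{\it Proof of Theorem 1.}
(i) For a class $T$ and $x\in T$, let the \emph{rank} $r_T(x)$ be the
least number of further errors that a deterministic scheme can guarantee
on the continuations of $x$ in $T$. Rank does not increase along a string.
If two incomparable extensions of $x$ have rank at least $q$, then
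$r_T(x)\ge q+1$, because a scheme errs on one side of the point where they
part.

Let $T_1\subseteq T_2\subseteq\dots$ be a computable sequence of finite
classes with union $\C$. The ranks $r_{T_s}(x)$ are computable and
nondecreasing in $s$. By compactness they eventually equal
$r_\C(x)\le d$.

The \emph{segment} of $x$ in $T$ consists of those prefixes of $x$,
including $x$, that have the same rank as $x$. Its \emph{teeth} are the
siblings of all its members except the shortest. Let $W_s(x)$ be the total
$M_s$-mass of the teeth of the segment of $x$ in $T_s$, with one heaviest
tooth left out. Put $W_s(x):=0$ if there are no teeth or if
$x\notin T_s$. For $x\in\C$, the limit $W(x):=\lim_sW_s(x)$ is the same
quantity formed with $\C$ and $M$. Appendix \ref{appA} shows that
\begin{equation}\label{teeth}
 \sum_{x\in A}W_{s(x)}(x)\le(d+1)^2
\end{equation}
for every finite prefix-free set $A$ and every choice of stages $s(x)$.

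Let $(d+1)^2\nu(y)$ be the supremum of these sums over all choices of
stages and all such sets $A$ that consist of extensions of $y$, where $y$
itself is allowed. Then $\nu$ is an enumerable semimeasure and
$W\le(d+1)^2\nu$. By (\ref{uni}),
\[
 W(x)\le2^\kappa M(x),\qquad \kappa=K(\C)+O(\log(d+2)).
\]

The prefixes of a string in $\C$ split into at most $d+1$ segments. The
steps between segments contribute at most $d$ to $E_\xi$. Consider a
segment ending in $x$. The step past its heaviest tooth contributes at
most 1. Let $B_1,\dots,B_m$ be the $M$-masses of its other teeth, in
order, and put $R_i:=M(x)+B_i+\dots+B_m$ and $R_{m+1}:=M(x)$. The step
past the $i$-th of these teeth has error probability at most
$B_i/R_i\le\ln(R_i/R_{i+1})$. These terms sum to
$\ln(1+W(x)/M(x))\le\kappa+1$. The total is at most $d+(d+1)(\kappa+2)$,
which proves (i).

(ii) Let $Y_0:=\{\epsilon\}$. For $i\ge1$ let $Y_i$ be the set of strings
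that end with their $i$-th one. Each $Y_i$ is prefix-free. Placing the
mass $M(y)$ on the sequence $y0^\infty$, for every $y\in Y_i$, therefore
defines an enumerable semimeasure. Hence
$M(y0^m)\ge2^{-K(i)-O(1)}M(y)$ for all $m$. Since
$1-\xi(a|x)\le\ln(M(x)/M(xa))$, the run of zeros after $y$ contributes at
most $K(i)\ln2+O(1)$ errors. For $i\le d$ this is at most
$\ln d+O(\log\log d)$. There are at most $d+1$ runs and $d$ ones, which
gives the upper bound. In Appendix \ref{appB} we find an $x\in\C_d$ with
\begin{equation}\label{lower}
 E_\xi(x)\ge d\ln d-O(d\log\log d).
\end{equation}
The corollary follows from $V\le L\le2V$ and $K(\C_d)=O(\log d)$. \eop

\section{Deterministic Prediction on Enumerable Classes}\label{det}

From now on $S$ is an arbitrary decidable set. One of the bounds below
refers to an oracle, which answers halting questions and gives the values
of $\Th$. The halting problem alone computes $\Th$ if $M$ has no ties. Let
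$M'$ be a universal enumerable semimeasure relative to this oracle, and
put
\[
 J(\mu):=\max\Bigl\{0,\ \sum_x\mu(x)\log\frac{M'(x)}{\xi(x)}\Bigr\},
 \qquad \xi(x):=\prod_{t\le l(x)}\xi(x_t|x_{<t}).
\]
This is the expected number of bits that the oracle saves in coding the
data. It is a variant of Levin's information about the halting problem
\cite{Lev13}.

\medskip\noindent{\sc Theorem 2.}
{\sl There is a constant $c$ with the following property. Let $G$ be a
feasible enumerable guarantee, let $(\mu,b)\in G$, and put
$k:=K(G)+\log(1+b)+c$. Then
\begin{itemize}
\item[(i)] $E_\Th(\mu)\le2b+8\sqrt{bk}+4k$,
\item[(ii)] $E_\Th(\mu)\le b+4\sqrt{bh}+4h$, \ where $h:=k+J(\mu)$.
\end{itemize}
Further, let $\C$ be an enumerable class with $V:=V(\C)<\infty$, and put
$k_\C:=K(\C)+\log(2+V)$. Then
\begin{itemize}
\item[(iii)] $\displaystyle\sup_{x\in\C}E_\Th(x)
   =2V\pm O\bigl(\sqrt{Vk_\C}+k_\C\bigr)$.
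\end{itemize}}

A \emph{concept class} $\F$ is a nonempty set of functions from strings to
bits. We call it enumerable if the finite labelled samples consistent with
some member can be enumerated, and $K(\F)$ refers to this enumeration. The
members themselves may be incomputable.

\medskip\noindent{\sc Corollary 2.}
{\sl For enumerable classes and concept classes the following hold.
\begin{itemize}
\item[(iv)] $E_\Th$ is bounded on $\C$ if and only if $E_\rho$ is bounded
on $\C$ for some scheme $\rho$.
\item[(v)] $\sup_{x\in\C}E_\Th(x)/V(\C)\to2$ along every sequence of
classes with finite $V(\C)\to\infty$ and $K(\C)=o(V(\C))$.
\item[(vi)] Let $\F$ have finite Littlestone dimension $d$. For arbitrary
inputs, with labels that agree with a member of $\F$ up to $m$ exceptions,
$\Th$ gets at most $2m+O(\sqrt{mk'}+k')$ labels wrong, where
$k':=d+K(\F)+\log(2+m)$.
\item[(vii)] Let $\F$ have finite VC dimension $d\ge1$. For i.i.d.\ inputs
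from any distribution, labelled by any member of $\F$, the expected number
of errors of $\Th$ on the first $n\ge2$ labels is $O(d\log n+K(\F))$.
\end{itemize}}

Relations (i) and (iii) are the main result. To apply (i), we only have to
state a guarantee and to know that some scheme meets it. A nonconstructive
existence proof is enough. The corrections involve the complexity of the
statement, but not that of the scheme or of the individual environment.

Relation (iii) shows that the factor 2 is attained on every class whose
minimax error is large compared with its complexity. On such classes $\Th$
is asymptotically minimax among deterministic schemes exactly when $L/V$
tends to 2. Enumerability cannot simply be dropped: the prefixes of the
sequence that always contradicts $\Th$ form a class with $V=0$.

Relation (ii) shows where the factor 2 comes from. Unless the data carry
much information about the oracle, the deterministic scheme $\Th$ does as
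well as the best probabilistic one. If $\mu$ is the law of the first $n$
bits of a computable measure, then Gibbs' inequality bounds $J(\mu)$ by
the relative entropy of $\mu$ and $\xi$, and hence by the complexity of
the measure. So (ii) contains the main bound of \cite{Hut01}, apart from
constants and the term $\log(1+b)$. The idea that a mutual information
term might control regret for losses other than the logarithmic one was
put forward by Ebtekar, Hutter and Sutherland
\cite[Appendix B.5]{EHS26}.

\medskip\noindent{\it Example 1.}
Count all bits, and let $\C$ consist of the strings of length at most $n$
without two adjacent ones. They are prefixes of concatenations of the
blocks 0 and 10. Guessing 1 with probability $\frac13$ at the start of
each block, and 0 elsewhere, costs $\frac13$ per bit on either block. If
the blocks are chosen by a fair coin, every scheme pays at least $\frac12$
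per block, and the mean block length is $\frac32$. So $V=n/3+O(1)$.
By (iii), the worst case of $\Th$ is
\[
 \tfrac23n\pm O(\sqrt{n\log n})
\]
on every universal machine. The code length argument gives only the upper
bound $0.694\ldots n$.

\medskip\noindent{\it Example 2.}
Count all bits, and let $\rho_e$ be the $e$-th partial computable scheme.
Build a finite or infinite sequence $z^e$, starting from $0^e1$. Whenever
$\rho_e$ returns its probabilities for the current string to within
$\frac16$, append a bit whose probability is at most $\frac23$. Let $\C$
consist of the prefixes of all sequences $y0^\infty$, where $y$ is a
prefix of some $z^e$.

This class is enumerable and has $L(\C)\le2$. One guesses 0 until the
first one, then follows $z^e$, and guesses 0 again once $z^e$ ends or the
data leave it. Every computable scheme that is defined on all of $\C$ has
unbounded errors on its own $z^e$. By (iv), the errors of $\Th$ are
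bounded on all of $\C$ by one constant.

\medskip\noindent{\it Proof of Theorem 2.}
(i) We repair $M$ by adding mass wherever the desired bound appears to
fail. Feasibility will force the total added mass to be tiny. Universality
will then show that the repair hardly changed any value of $M$, so that
$M$ satisfied the bound to begin with. Adding mass at violated
requirements is a common move in games on semimeasures, and is used for
selected bits in \cite[Lemma 3.2]{BK26}. What is needed here is a bound on
this mass in terms of a scheme that the construction never sees.

Fix integers $i\ge2$ and $j\ge1$, and put
\[
 \theta:=2^{-i},\qquad B(b):=(2+6\theta)\,b+(j+1)/\theta .
\]
Since $\theta\le\frac14$, we have $\ln(1+\theta)\ge\theta/(1+\theta/2)$
and $-\ln(1-2\theta)\le2\theta+4\theta^2$. Together with
$(2+4\theta)(1+\theta/2)\le2+6\theta$ and $(1+\theta/2)\ln2\le1$, this
gives
\begin{equation}\label{target}
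 (1+\theta)^{B(b)}(1-2\theta)^b\ge2^{j+1}.
\end{equation}

For a function $Q\ge0$ on strings, call the step from $x$ to $xa$
\emph{doubtful} if
\[
 x\in S\quad\text{and}\quad Q(xa)<(1+\theta)\,Q(x\bar a).
\]
Let $N_Q(x)$ be the number of doubtful steps along $x$, and let $N_Q(\mu)$
be its $\mu$-expectation.

Suppose that $0=Q_0\le Q_1\le\dots\le Q_n$ and
$0=p_0\le p_1\le\dots\le p_n$ are finitely supported functions on strings
with $Q_s(x)\ge p_s(x)+Q_s(x0)+Q_s(x1)$ for all $s$ and $x$. Appendix
\ref{appC} shows that then, for every scheme $\rho$,
\begin{equation}\label{main}
 \sum_{s=1}^n\sum_x\bigl(p_s(x)-p_{s-1}(x)\bigr)
 (1+\theta)^{N_{Q_s}(x)}(1-2\theta)^{E_\rho(x)}\le Q_n(\epsilon).
\end{equation}

\emph{The repair.}
Take a computable sequence of triples $(\mu_s,b_s,\delta_s)$ with
$(\mu_s,b_s)\in G$ and $\delta_s\in\{\frac12,\frac14,\dots\}$, in which
every such triple occurs infinitely often. Start with $p_0:=0$. At stage
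$s\ge1$ form
\[
 p':=p_{s-1}+\delta_s\mu_s,\qquad Q':=M_s+\widehat{p'}.
\]
If $N_{Q'}(\mu_s)>B(b_s)$, the stage \emph{accepts} and we set $p_s:=p'$.
Otherwise we set $p_s:=p_{s-1}$. In both cases put $Q_s:=M_s+\hat p_s$.
Each stage is a finite rational computation, and the hypotheses of
(\ref{main}) hold.

\emph{The added mass is small.}
Let $\rho$ meet $G$. At an accepting stage $Q_s=Q'$, so Jensen's
inequality and (\ref{target}) give
\[
 \sum_x\mu_s(x)(1+\theta)^{N_{Q_s}(x)}(1-2\theta)^{E_\rho(x)}
 \ge(1+\theta)^{B(b_s)}(1-2\theta)^{b_s}\ge2^{j+1}.
\]
By (\ref{main}), $2^{j+1}\hat p_n(\epsilon)\le1+\hat p_n(\epsilon)$ for
every $n$. Hence $\hat p_n(\epsilon)\le2^{-j}$, and
$\nu:=2^j\lim_s\hat p_s$ is an enumerable semimeasure. Put
$Q:=M+2^{-j}\nu=\lim_sQ_s$.

\emph{The repair succeeds.}
We claim that $N_Q(\mu)\le B(b)$ for all $(\mu,b)\in G$. Suppose that this
fails for some pair. The doubtful steps of $Q$ along the support of $\mu$
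are witnessed by finitely many strict inequalities. For some
$\delta\in\{\frac12,\frac14,\dots\}$, these remain true when the values of
$Q$ in them are changed by at most $2\delta$. At all sufficiently late
stages with triple $(\mu,b,\delta)$, the relevant values of $Q'$ are that
close to those of $Q$. So infinitely many stages accept and add mass
$\delta$, which is impossible.

\emph{The repair hardly changes $M$.}
Now take $j:=K(G)+2i+c_1$ with an integer $c_1\ge1$. A shortest program
for $G$ also determines $K(G)$, so
$K(\nu)\le K(G)+i+2\log c_1+O(1)$. By (\ref{uni}),
\[
 2^{-j}\nu\le2^{-i-c_1+2\log c_1+O(1)}M\le\tfrac\theta2M
\]
if $c_1$ is a large enough constant, independent of $G$ and $i$. If $\Th$
errs on the step from $x$ to $xa$, then $M(xa)\le M(x\bar a)$, and so
\[
 Q(xa)\le(1+\tfrac\theta2)M(x\bar a)<(1+\theta)\,Q(x\bar a).
\]
Thus every counted error is doubtful. For all $(\mu,b)\in G$ and all
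$i\ge2$ we obtain
\begin{equation}\label{linear}
 E_\Th(\mu)\le(2+6\theta)\,b+\frac{K(G)+2i+c_1+1}{\theta}.
\end{equation}

Finally, let $c\ge c_1+5$, and let $\theta$ be the largest power of 2 not
exceeding $\min\{\frac14,\sqrt{k/b}\}$, with $\theta=\frac14$ if $b=0$.
Then
\[
 1/\theta\le\max\{4,2\sqrt{b/k}\}\le4\sqrt{1+b}.
\]
So $2i\le4+\log(1+b)$, and the numerator in (\ref{linear}) is at most $k$.
Since $6\theta b\le6\sqrt{bk}$ and $k/\theta\le4k+2\sqrt{bk}$, relation
(i) follows.

\medskip
(ii) We first show that the halting problem computes, uniformly in $G$, a
scheme $\rho$ that meets $G$. Suppose that finitely many values
$\rho(1|x)$ have been confined to closed rational intervals. By
compactness, these conditions are inconsistent with $G$ if and only if
they are inconsistent with a finite part of $G$. For a given finite part
this is decidable by linear programming. So the oracle decides
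consistency. We visit every $x$ infinitely often and halve its interval
each time, always keeping a consistent half. The limit is the required
$\rho$.

With $\theta=2^{-i}\le\frac14$, put
\[
 \nu(x):=\xi(x)(1+\theta)^{E_\Th(x)}(1-\theta)^{E_\rho(x)}.
\]
For $x\in S$, let $e_a$ and $\ell_a$ be the error probabilities of $\Th$
and $\rho$ when the next bit is $a$. As
$(1-\theta)^{\ell_a}\le1-\theta\ell_a$, we have
\[
 \frac{\nu(x0)+\nu(x1)}{\nu(x)}
 \le1+\theta\sum_a\xi(a|x)(e_a-\ell_a)\le1,
\]
because $\Th$ minimizes the $\xi$-expected error. For $x\notin S$ the
ratio is 1. So $\nu$ is a semimeasure, and the oracle computes it from a
program of length $K(G)+i+O(1)$. Hence $\nu\le2^{K(G)+i+c_2}M'$ for a
constant $c_2\ge0$. Taking logarithms and $\mu$-expectations, and using
$-\ln(1-\theta)\le\theta+\theta^2$, we get
\[
 E_\Th(\mu)\le(1+2\theta)\,b+\frac{J(\mu)+K(G)+i+c_2}{\theta}.
\]
Let also $c\ge c_2+4$, and choose $\theta$ as before, with $h$ in place of
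$k$. This gives (ii).

\medskip
(iii) For the upper bound, pair the point mass at each $x\in\C$ with the
bound $\lceil V\rceil$. This guarantee is feasible and has complexity
$O(k_\C)$, so (i) applies.

For the lower bound we use a random walk with concentrated depth, an idea
taken from \cite{FHMM23}. We show that the path which contradicts $\Th$
cannot be much shorter than a typical path of this walk. We may assume
$V>1$, and we put $D:=\lceil2V\rceil-1<2V$.

On a finite class $T$ define a function $u$, starting with $u=0$ at the
leaves. Call $x$ a \emph{fork} if $x\in S$, both children of $x$ lie in
$T$, and $|u(x0)-u(x1)|\le2$. At a fork put
\[
 u(x):=1+\tfrac12\bigl(u(x0)+u(x1)\bigr).
\]
At any other inner node, \emph{mark} a child in $T$ with the largest value
of $u$, and give $x$ that value.

Consider the scheme that guesses the marked child where there is one, and
that uses $\rho(a|x)=\frac12+\frac14(u(xa)-u(x\bar a))$ at forks. On every
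counted step in $T$, twice its error probability is at most the decrease
of $u$. On the other steps $u$ does not increase. Hence
$u(\epsilon)\ge2V(T)$. Given $D$, we can therefore find by search a finite
class $T\subseteq\C$ with $u(\epsilon)\ge D$.

Walk down $T$, tossing a fair coin at forks and moving to the marked child
elsewhere. A reachable leaf $z$ has probability $P(z)=2^{-n(z)}$, where
$n(z)$ is the number of forks on its path. Consider the current value of
$u$ plus the number of forks passed. This quantity changes only at forks,
and there by a symmetric amount of absolute value at most 1. Indexed by
the coin tosses and stopped at the leaf, it is a martingale. It starts at
$u(\epsilon)\ge D$, and its value at index $D$ is $n(z)$ whenever
$n(z)\le D$. Azuma's inequality gives, for $r>0$,
\begin{equation}\label{azuma}
 P[\,n(z)\le D-r\,]\le e^{-r^2/(2D)}.
\end{equation}

Let $z^*$ be the leaf reached by contradicting $\Th$ at every fork. Then
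$E_\Th(z^*)\ge n(z^*)$. Each of these steps at least halves $M$, so
$M(z^*)\le P(z^*)$. Suppose that $r:=D-n(z^*)$ is positive, and let $p$ be
$P$ conditioned on the event in (\ref{azuma}). The semimeasure $\hat p$ is
computed from the program for $\C$ and the integers $D$ and $r\le D$.
Therefore
\[
 e^{r^2/(2D)}P(z^*)\le\hat p(z^*)\le2^{O(k_\C)}M(z^*)
 \le2^{O(k_\C)}P(z^*).
\]
So $r=O(\sqrt{Vk_\C})$. Since $D\ge2V-1$, relation (iii) follows. \eop

\medskip\noindent{\it Proof of Corollary 2.}
Statements (iv) and (v) follow from (iii). For (vi), the coded samples
with at most $m$ exceptions generate an enumerable class of complexity
$K(\F)+O(\log(2+m))$. Its minimax error is at most $m+O(\sqrt{md}+d)$ by
\cite{FHMM23}, and we apply (iii).

For (vii), the one-inclusion scheme \cite{HLW94} errs on the $t$-th label
with probability at most $2d/t$, for every input distribution and every
target in $\F$. Take all rational distributions on finite samples
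consistent with $\F$, and all $n$. Pair the law of $n$ independent
examples with the bound $2d\sum_{t\le n}1/t$. This is a feasible
enumerable guarantee of complexity $K(\F)+O(\log(d+1))$, so (i) applies.
Every distribution on the countable input set is a limit in total
variation of finitely supported rational ones. As there are at most $n$
errors on $n$ labels, the bound passes to the limit. \eop

\section{Conclusions}

The error bounds for Solomonoff prediction do not require a computable
environment or a computable competitor. For binary data, $\Th$ meets every
feasible enumerable guarantee within a factor 2 and square root
corrections. On an enumerable class of strings, twice the minimax error is
its actual worst case, up to these corrections. An excess of this size
over the best scheme requires data with much information about the halting
problem and the tie-breaking rule. The probabilistic scheme can lose a
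logarithmic factor, so the gap between the two variants is unbounded on
classes. For classes of distributions we have not determined the exact
factor between 1 and 2, nor whether it depends on the machine.

\appendix
\section{Proof of Inequality (\ref{teeth})}\label{appA}

We may assume that $x\in T_{s(x)}$ for all $x\in A$. Split $A$ into $d+1$
parts according to the value $q=r_{T_{s(x)}}(x)$. It suffices to show that
each part contributes at most $d+1$. Fix a part, and let $I(x)$ be the
segment of $x$ in $T_{s(x)}$.

These segments are disjoint. Indeed, let $x\ne x'$ and $s(x)\le s(x')$. At
stage $s(x')$ the incomparable strings $x$ and $x'$ both have rank at
least $q$. Their common prefixes then have rank at least $q+1$, so none of
them lies in $I(x')$.

From now on use the final rank $r:=r_\C$, with $r:=-1$ outside $\C$. From
each segment that has teeth, discard one tooth of highest rank and keep
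the others. Since $M_s\le M$ and $W_s$ omits a heaviest tooth,
$W_{s(x)}(x)$ is at most the $M$-mass of the kept teeth of $I(x)$.

Let $y$ be a kept tooth of a segment with shortest member $w$. Then
$r(y)<r(w)$. This is clear if $r(y)=-1$. Otherwise $y$ and the discarded
tooth are incomparable extensions of $w$, both of rank at least $r(y)$. In
particular $r(y)\in\{-1,\dots,d-1\}$.

Teeth of the same segment are incomparable. Let $y$ and $y'$ be kept teeth
of different segments $I$ and $I'$, with $y$ a prefix of $y'$. The parent
of $y$ lies in $I$ and hence not in $I'$, whereas the parent of $y'$ lies
in $I'$. So $y\ne y'$, and $y$ is a prefix of the shortest member $w'$ of
$I'$. It follows that $r(y')<r(w')\le r(y)$.

The kept teeth of any one rank thus form a prefix-free set without
repetitions, and this set has $M$-mass at most 1. There are $d+1$ possible
ranks. \eop

\section{Proof of Inequality (\ref{lower})}\label{appB}

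We use a recursive strategy against the enumeration of $M$, in the
tradition of G\'acs \cite{Gac83}. A related strategy for selected bits is
given in \cite{BK26}, following Andreev and Kumok \cite{AK16}.

Let $d$ be large, $R:=\lceil\log d\rceil$ and $\eta:=R^3/d\le\frac14$.
Compute from $d$ an integer $Z$ with
\[
 0\le\Bigl(1-\frac4R\Bigr)d\ln\frac1{3\eta}-Z\le2 .
\]
Then $Z=d\ln d-O(d\log\log d)$. Let $E^s(x)$ be $E_\xi(x)$ formed with
$M_s$ in place of $M$. It is defined as soon as $M_s(x)>0$.

The following procedure builds a function $p$, initially zero. It uses a
global stage counter $s$, which never decreases. We run
${\rm Fill}(\epsilon,2)$.

\begin{quote}
${\rm Fill}(x,\gamma)$: If $x$ contains $d$ ones, this is a \emph{leaf
call}. Set $p(x):=d^2\gamma$, increase $s$ until $M_s(x)\ge\gamma$ and
$E^s(x)<Z$, and return $\gamma$.

Otherwise do the following for $j=1,2,\dots$. Compute
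$v_j:={\rm Fill}(x0^{j-1}1,\ \eta\gamma/(4R))$ and put
$A_j:=v_1+\dots+v_j$.
\begin{itemize}
\item[(a)] If $A_j\ge\gamma$ and $M_s(x)\ge(1+\eta)A_j$, return
$(1+\eta)A_j$.
\item[(b)] Otherwise, if $A_j\ge R\gamma$, return $A_j$.
\end{itemize}
\end{quote}

By induction, a returned value lies in $[\gamma,4R\gamma]$ and is at most
$M_s(x)$. In particular $v_j\le\eta\gamma$, and each call makes only
finitely many subcalls. Call the $j$-th subcall \emph{good} if its parent
has returned by (b) and $A_j\ge\gamma$.

\emph{Good calls cause errors.}
Let $s$ be any stage during a good $j$-th subcall. As (a) did not apply
when this subcall returned, $M_s(x)<(1+\eta)A_j$. Moreover
$M_s(x0^{i-1}1)\ge v_i$ for $i<j$. With $A_0:=0$, the steps from $x$ to
$x0^{j-1}$ therefore contribute to $E^s$ at least
\[
 \sum_{i<j}\frac{v_i}{(1+\eta)A_j-A_{i-1}}
 \ \ge\ \int_0^{A_{j-1}}\frac{dt}{(1+2\eta)A_j-t}
 \ \ge\ \ln\frac1{3\eta}.
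\]
Both inequalities use $v_i\le\eta A_j$ for $i\le j$. A leaf call returns
only when $E^s<Z$. So at most $(1-4/R)d$ of the $d$ nested subcalls
leading to a returned leaf are good.

\emph{The total mass is small.}
Fix any moment of the run. Give each good subcall the factor $1-2\eta/R$,
and every other subcall the factor $1+\eta$. The \emph{cost} of a leaf
call is its $\gamma$ if it has returned, and 0 otherwise. The cost of any
other call is the sum of the costs of its subcalls, each multiplied by its
factor.

By induction, a returned call costs at most its value. This is immediate
for leaves and in case (a). In case (b), the subcalls that are not good
have total value $A'<\gamma\le A_j/R$. Since $R\ge2$, the cost is at most
\[
 (1+\eta)A'+(1-2\eta/R)(A_j-A')\le A_j .
\]
Again by induction, a call that is still running costs at most
$(1+\eta)(R\gamma+\eta\gamma)\le4R\gamma$. So the initial call costs at
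most $8R$.

The product of the factors leading to a returned leaf is at least
\[
 (1+\eta)^{4d/R}(1-2\eta/R)^d\ge e^{\eta d/R}=e^{R^2}.
\]
At most one leaf call has started without returning. Thus at every moment
\[
 \sum_xp(x)\le d^2\Bigl(8Re^{-R^2}+2\bigl(\tfrac{\eta}{4R}\bigr)^d\Bigr)
 \le1
\]
for large $d$.

\emph{Some leaf has many errors.}
We have shown that $\hat p$ is an enumerable semimeasure. Its complexity
is at most $\log d+O(\log\log d)$. For large $d$, (\ref{uni}) therefore
gives $M(x)>\gamma$ for every leaf call ${\rm Fill}(x,\gamma)$. The
initial call cannot return, as its value would be at least
$2>M(\epsilon)$. So some leaf call waits forever. Its string $x\in\C_d$
has $E^s(x)\ge Z$ for all large $s$, and hence $E_\xi(x)\ge Z$. \eop

\section{Proof of Inequality (\ref{main})}\label{appC}

The weights
\[
 f_s(x):=(1+\theta)^{N_{Q_s}(x)}(1-2\theta)^{E_\rho(x)}
\]
are of the kind used in the analysis of weighted majority \cite{LW94}. The
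difficulty is that they are not monotone in $s$, since a step may become
doubtful and cease to be so any number of times. We therefore pass to the
nonincreasing envelope
\[
 g_s(x):=\max_{s\le r\le n}f_r(x),\qquad g_{n+1}(x):=0,
\]
and define
\[
 \Phi(x):=\sum_{s=1}^ng_s(x)\bigl(Q_s(x)-Q_{s-1}(x)\bigr).
\]
Fix $x$ and put $w_t:=g_t(x)-g_{t+1}(x)\ge0$ for $1\le t\le n$. Then
$g_s(x)=\sum_{t\ge s}w_t$ and $\Phi(x)=\sum_tw_tQ_t(x)$. We claim that
\begin{equation}\label{step}
 \Phi(x0)+\Phi(x1)\le\sum_tw_t\bigl(Q_t(x0)+Q_t(x1)\bigr).
\end{equation}
For $x\notin S$ this is an equality, because then $g_s(xa)=g_s(x)$.

Let $x\in S$. Put $\ell_a:=1-\rho(a|x)$ and $\beta_a:=1-2\theta\ell_a$.
Then $\ell_0+\ell_1=1$ and $(1-2\theta)^{\ell_a}\le\beta_a$. Let
$e_r(a):=1$ if the step from $x$ to $xa$ is doubtful for $Q_r$, and
$e_r(a):=0$ otherwise. Let $\tau_a(t)$ be the largest $r\le t$ with
$e_r(a)=1$, or 0 if there is none. Writing $[\,\cdot\,]$ for indicators,
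we have for $1\le s\le r\le n$
\begin{align*}
 f_r(xa)&\le\beta_a\bigl(1+\theta e_r(a)\bigr)g_r(x)
   =\beta_a\sum_tw_t\,[r\le t]\bigl(1+\theta e_r(a)\bigr)\\
 &\le\beta_a\sum_tw_t\bigl([s\le t]+\theta\,[s\le\tau_a(t)]\bigr).
\end{align*}
The last expression does not depend on $r$, so it also bounds $g_s(xa)$.
Multiplying by $Q_s(xa)-Q_{s-1}(xa)\ge0$ and summing over $s$ gives
\[
 \Phi(xa)\le\beta_a\sum_tw_t\bigl(Q_t(xa)+\theta\,Q_{\tau_a(t)}(xa)\bigr).
\]

Put $m_t:=\min\{Q_t(x0),Q_t(x1)\}$ and $\tau:=\tau_a(t)$. By monotonicity,
$Q_\tau(xa)\le Q_t(xa)$. By the choice of $\tau$, also
\[
 Q_\tau(xa)\le(1+\theta)Q_\tau(x\bar a)\le(1+\theta)Q_t(x\bar a),
\]
and this holds trivially if $\tau=0$. Hence $Q_\tau(xa)\le(1+\theta)m_t$.
Since $\ell_0+\ell_1=1$ and $\beta_0+\beta_1=2(1-\theta)$, we obtain
\begin{align*}
 \sum_a\beta_aQ_t(xa)&\le Q_t(x0)+Q_t(x1)-2\theta m_t,\\
 \sum_a\beta_a\theta\,Q_{\tau_a(t)}(xa)&\le2\theta(1-\theta^2)m_t
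   \le2\theta m_t .
\end{align*}
Adding these inequalities and summing with the weights $w_t$ proves
(\ref{step}).

From (\ref{step}) and $Q_t(x)\ge p_t(x)+Q_t(x0)+Q_t(x1)$ we get
\begin{align*}
 \Phi(x)-\Phi(x0)-\Phi(x1)&\ge\sum_tw_tp_t(x)
  =\sum_sg_s(x)\bigl(p_s(x)-p_{s-1}(x)\bigr)\\
 &\ge\sum_sf_s(x)\bigl(p_s(x)-p_{s-1}(x)\bigr).
\end{align*}
Now sum over all $x$. Since $\Phi$ has finite support, the left side
telescopes to $\Phi(\epsilon)$. This equals $Q_n(\epsilon)$, because
$g_s(\epsilon)=1$ for all $s\le n$. \eop

\end{document}
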